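# Box-total dual integrality and edge-connectivity in matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matroid $M$ and an integer $k\ge 1$, a family of elements of $M$, with repetitions allowed, is $k$-spanning if it still spans $M$ whenever at most $k-1$ of its members are removed. Let $P_k(M)$ be the convex hull of the incidence vectors of these families. For a connected graph this is the $k$-edge-connected spanning subgraph polyhedron, which is known to be box-totally dual integral (box-TDI) precisely for series–parallel graphs, whatever the value of $k\ge2$. We show that for matroids the answer depends on $k$. For $k=3$ and $k\ge5$, $P_k(M)$ is box-TDI if and only if $M$ has no $U_{2,4}$- or $M(K_4)$-minor. For $k=4$, the excluded minors are $U_{2,5}$, $M(K_4)$ and the whirl $\mathcal W^3$. In these cases we give an integer box-TDI description. For $k=2$ there are infinitely many excluded minors. We do not list them all, but we show that three suffice for sparse paving matroids.

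**Keywords** Box-total dual integrality · Edge-connectivity · Matroid · Excluded minor · 2-sum

**Mathematics Subject Classification** 90C27 · 90C57 · 05B35

## 1 Introduction

Many min–max theorems of combinatorial optimization express the total dual integrality of a linear system. A rational system $Ax\ge d$ is *totally dual integral (TDI)* if, whenever $c$ is integer and $\min\{c^\top x: Ax\ge d\}$ is finite, the dual program has an integer optimal solution. If moreover $d$ is integer, then the system describes an integer polyhedron [19].

The system is *box-TDI* if it is TDI after the addition of arbitrary rational lower and upper bounds on the variables. A polyhedron is *box-TDI* if it has such a description. Chervet et al. [7] characterized these polyhedra by their faces and by their dilations. We refer to Lancini and Pisanu [17] for recent developments.

Edge-connectivity provides one of the main examples. For series–parallel graphs, the $k$-edge-connected spanning subgraph polyhedron was described by Cornuéjols et al. [11] for $k=2$, and by Didi Biha and Mahjoub [12] for every $k$. Chen et al. [6] found a box-TDI description for $k=2$. Barbato et al. [1] then proved that, for each $k\ge2$, the polyhedron of a connected graph is box-TDI exactly when the graph is series–parallel. They also gave integer box-TDI descriptions based on multicuts.

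This polyhedron depends only on the cycle matroid of the graph. For any matroid $M$ on a ground set $E$, let

$$
P_k(M)=\operatorname{conv}\{x\in\mathbb Z^E_+ : x(D)\ge k \text{ for all cocircuits } D \text{ of } M\}.
$$

Its $0/1$ points are the sets that still span after $k-1$ failures, which have been studied algorithmically in connection with fault-tolerant bases [2,16]. If $M$ is represented by a generator matrix of a linear code, its integer points are the ways of repeating the columns that keep the dimension and give minimum distance at least $k$. The polyhedron $P_1(M)$ is a contrapolymatroid, hence is box-TDI for every matroid [20]. Chen et al. [5] studied the box-TDIness of another covering system in matroids, associated with ports. We know of no study of the box-TDIness of $P_k(M)$ for $k\ge2$ beyond graphs.

**Contributions.** The class of graphs found in [1] is the same for all $k\ge2$, although both the descriptions and the proofs depend on the parity of $k$. Is this uniformity specific to graphs? That is, given a matroid $M$, for which $k$ is $P_k(M)$ box-TDI?

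We prove that the set of such $k$ is always one of

$$
\{1\},\qquad \{1,2\},\qquad \{1,2,4\},\qquad \mathbb Z_{>0},
$$

and that all four occur. More precisely, the matroids for which $P_k(M)$ is box-TDI form a minor-closed class, with the following excluded minors.

| $k$ | Excluded minors |
|---|---|
| $3$, or at least $5$ | $U_{2,4}$, $M(K_4)$ |
| $4$ | $U_{2,5}$, $M(K_4)$, $\mathcal W^3$ |
| $2$ | infinitely many |

For $k\ge3$, whenever $P_k(M)$ is box-TDI, we describe it by an integer box-TDI system.

For $k=2$ we do not obtain a complete characterization. We show that there is no finite list of excluded minors, even for matroids representable over $\mathbb Q$, and no polynomial recognition algorithm using an independence oracle. We do settle the case of sparse paving matroids, and we give sufficient conditions covering 2-level matroids and lattice path matroids.

Our main tool is that a 2-sum of matroids glues their polyhedra along one coordinate, and that this operation preserves integer box-TDI polyhedra. Compositions of this kind are a known way to obtain linear descriptions, see Conforti and Pashkovich [8], and Grande and Sanyal [14] for base polytopes. Our proofs do not use the results of [1,6]. They therefore also give a short proof of the box-TDIness of the systems of [1].

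**Outline.** Section 2 collects definitions and known results. Section 3 deals with minors and sums. In Sect. 4, we prove that the partition system is box-TDI for 2-level matroids. Section 5 contains the characterization for $k\ge3$, and Sect. 6 treats $k=2$.

## 2 Definitions and preliminary results

We write $\chi^A$ for the incidence vector of a set $A$, and $x(A)=\sum_{e\in A}x_e$. We abbreviate $A\cup\{e\}$ and $A\setminus\{e\}$ to $A+e$ and $A-e$.

### 2.1 Matroids

Terminology and standard facts follow Oxley [18]. Let $M$ be a matroid on $E$ with rank function $r$. Its dual $M^*$ has rank function $r^*$ and closure operator $\operatorname{cl}^*$. For $A\subseteq E$, let

$$
\rho(A)=r(E)-r(E\setminus A)=|A|-r^*(A).
$$

Then $\rho(A)\ge1$ if and only if $A$ contains a cocircuit. Adding a new element $e$ to $A$ increases $\rho$ by one if $e\in\operatorname{cl}^*(A)$, and does not change it otherwise.

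A *multicut* is a nonempty union of cocircuits. The multicuts with $\rho(A)=1$ are the cocircuits. In the cycle matroid $M(G)$ of a connected graph, $\rho(A)+1$ is the number of components of $G\setminus A$.

We need five simple matroids of rank three, whose lines have at most three points. Three lines *form a triangle* if they pairwise meet in three distinct points.

- The matroid $\mathcal W^3$ has six points and three 3-point lines, which form a triangle.
- The matroid $M(K_4)$ has one further 3-point line, through the three points that are not corners of this triangle.
- The matroids $\mathcal Q_6$ and $\mathcal P_6$ have six points. The first has two 3-point lines, which meet, and the second has only one.
- The matroid $Y$ has seven points and three 3-point lines, which pass through a common point.

The matroids $\mathcal W^3$ and $M(K_4)$ are self-dual, and $\mathcal W^3$ has a $U_{2,4}$-minor. In $\mathcal Q_6$ or $\mathcal P_6$, contracting a point that lies on no 3-point line gives $U_{2,5}$.

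Let $M_1$ and $M_2$ have ground sets $E_1$ and $E_2$ with $E_1\cap E_2=\{p\}$, where $p$ is a loop or coloop of neither. Their *2-sum* has ground set $(E_1\cup E_2)-p$. Its cocircuits are those of $M_1$ and $M_2$ that avoid $p$, together with the sets $(D_1\cup D_2)-p$, where $D_i$ is a cocircuit of $M_i$ containing $p$. Each $M_i$ is isomorphic to a minor of the 2-sum. Duality commutes with 2-sums, so the rank formula for a 2-sum gives, for $A_i\subseteq E_i-p$,

$$
\rho(A_1\cup A_2)=\rho_1(A_1)+\rho_2(A_2)+\varepsilon_1\varepsilon_2,
\quad\text{where } \varepsilon_i=\rho_i(A_i+p)-\rho_i(A_i)\in\{0,1\}. \tag{1}
$$

A matroid is *2-level* if it can be built from uniform matroids by direct sums and 2-sums.

**Theorem 2.1** ([4], [14, Theorem 1.2]) *A matroid is 2-level if and only if it has none of $M(K_4)$, $\mathcal W^3$, $\mathcal Q_6$ and $\mathcal P_6$ as a minor.*

The matroids with no $U_{2,4}$- or $M(K_4)$-minor are the cycle matroids of series–parallel graphs.

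A matroid is *sparse paving* if each of its nonspanning circuits is a hyperplane. This class is closed under minors and duality. In rank $s$, the circuit-hyperplanes have $s$ elements and pairwise share at most $s-2$. Conversely, for $0<s<|E|$, any such family of sets defines a sparse paving matroid.

### 2.2 Box-total dual integrality

All polyhedra are rational. A matrix of full row rank is *equimodular* if its nonzero maximal minors are equal in absolute value. It is *face-defining* for a polyhedron if it is the matrix of a system of equations defining the affine hull of a face. In particular, suppose that $m$ linearly independent valid inequalities for $P\subseteq\mathbb R^n$ are tight at $n-m+1$ affinely independent points of $P$. Then their matrix is face-defining.

A polyhedron is *box-integer* if its intersection with every integer box is integer. Equivalently, each of its points $z$ is a convex combination of its integer points lying between $\lfloor z\rfloor$ and $\lceil z\rceil$.

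**Theorem 2.2** ([7]) *For a polyhedron $P$, the following are equivalent:*

(i) *$P$ is box-TDI;*

(ii) *all the face-defining matrices of $P$ are equimodular;*

(iii) *each face of $P$ has a totally unimodular face-defining matrix.*

*Moreover, $P$ is integer and box-TDI if and only if $qP$ is box-integer for all $q\in\mathbb Z_{>0}$.*

**Theorem 2.3** ([10]) *A TDI system that describes a box-TDI polyhedron is box-TDI.*

Let $P\subseteq\mathbb R^E_+$ be a polyhedron. We call $x\in P$ a *TU point* if the affine hull of the smallest face containing $x$ is defined by equations with a totally unimodular matrix and an integer right-hand side. If all the points of $P$ are TU points, then $P$ is integer, and it is box-TDI by Theorem 2.2.

The incidence matrix of a family of intervals is totally unimodular, and so is that of a union of two laminar families [19,20]. Total unimodularity is preserved by repeating rows and by adding rows or columns that are zero or unit vectors.

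### 2.3 The polyhedron $P_k(M)$ and the partition system

Let $X_k(M)$ be the set of vectors $x\in\mathbb Z^E_+$ with $x(D)\ge k$ for all cocircuits $D$. A set spans if and only if it meets every cocircuit, so these are the incidence vectors of the $k$-spanning families. Their convex hull $P_k(M)$ is the dominant of the convex hull of those with entries at most $k$. Hence it is a full-dimensional integer polyhedron. We denote by $\mathcal B_k$ the class of matroids for which it is box-TDI.

Let $a\ge b\ge1$ be integers and let $k=a+b$. The *partition system* is

$$
\begin{cases}
x(A)\ge a\,\rho(A)+b & \text{for all multicuts } A \text{ of } M,\\
x\ge0.
\end{cases}\tag{2}
$$

We denote its polyhedron by $R_{a,b}(M)$, and write $R_k(M)$ when $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. With this choice and $M=M(G)$, System (2) specializes to the two multicut systems of [1]. Every integer point of $R_{a,b}(M)$ belongs to $X_k(M)$, but the converse may fail.

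For $A\subseteq E$, let $f(A)=a\rho(A)+b$ if $\rho(A)\ge1$, and $f(A)=0$ otherwise. The union of the cocircuits contained in $A$ has the same value of $\rho$ as $A$. Hence each inequality $x(A)\ge f(A)$ is a sum of inequalities of System (2), which gives the following.

**Observation 2.4** *System (2) is TDI if and only if, for every $c\in\mathbb Z^E_+$, there is a family $\mathcal A$ of subsets of $E$, with repetitions allowed, such that*

$$
\sum_{A\in\mathcal A}\chi^A=c\qquad\text{and}\qquad \sum_{A\in\mathcal A}f(A)\ge\min\{c^\top x: x\in R_{a,b}(M)\}.
$$

We call such a family a *certificate* for $c$.

**Observation 2.5** *Let $B$ be a basis. For $e\notin B$, let $C_e$ be the set of elements of $B$ in the fundamental circuit of $e$. Then $k\chi^B$ and the points $k\chi^B-b\chi^{C_e}+b\chi^e$ belong to $R_{a,b}(M)$.*

**Proof** Every multicut $A$ satisfies $|A\cap B|\ge\rho(A)\ge1$, which settles the case of $k\chi^B$. The point associated with $e$ is at least $a$ on $B$. If $A$ contains $e$ or an element of $B\setminus C_e$, this element contributes the missing $b$. Otherwise $A$ meets $C_e$, so $(B+e)\setminus A$ is independent. Then $|A\cap B|\ge\rho(A)+1$, which suffices since $a\ge b$. □

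## 3 Minors and sums

In this section we show that $\mathcal B_k$ is closed under minors, direct sums and 2-sums.

Let $P^1\subseteq\mathbb R^{E_1}$ and $P^2\subseteq\mathbb R^{E_2}$ be polyhedra with $E_1\cap E_2=\{p\}$. Writing the coordinate of $p$ last, define

$$
P^1*_kP^2=\{(x^1,x^2): (x^1,t)\in P^1\text{ and }(x^2,k-t)\in P^2\text{ for some }t\in\mathbb R\}.
$$

**Lemma 3.1** *If $P^1$ and $P^2$ are integer and box-TDI, then so is $P^1*_kP^2$. Moreover, it is the convex hull of its integer points for which $t$ can be chosen integer.*

**Proof** Let $q\in\mathbb Z_{>0}$ and $x=(x^1,x^2)\in q(P^1*_kP^2)$. Choose $t$ with $(x^1,t)\in qP^1$ and $(x^2,qk-t)\in qP^2$. By Theorem 2.2, these two points are the expectations of random integer points $(Z^1,T_1)\in qP^1$ and $(Z^2,T_2)\in qP^2$, obtained by rounding each coordinate up or down.

Both $T_1$ and $qk-T_2$ take their values in $\{\lfloor t\rfloor,\lceil t\rceil\}$ and have expectation $t$. Thus they have the same distribution, and the two random points can be coupled so that $T_1+T_2=qk$. Then $(Z^1,Z^2)$ is a random integer point of $q(P^1*_kP^2)$ that lies between $\lfloor x\rfloor$ and $\lceil x\rceil$ and has expectation $x$. Theorem 2.2 gives the first assertion, and the case $q=1$ gives the second. □

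**Theorem 3.2** *For $k\ge1$, the class $\mathcal B_k$ is closed under minors, direct sums and 2-sums. If $M$ is the 2-sum of $M_1,M_2\in\mathcal B_k$, then $P_k(M)=P_k(M_1)*_kP_k(M_2)$.*

**Proof** *(Minors)* The cocircuits of $M/e$ are those of $M$ that avoid $e$, so $P_k(M/e)$ is the projection of $P_k(M)$ along the coordinate of $e$. If $e$ is a coloop, then $M\setminus e=M/e$. Otherwise, $P_k(M\setminus e)$ is the face $x_e=0$ of $P_k(M)$, with this coordinate removed. Box-integrality passes to faces and to coordinate projections, so Theorem 2.2 applies.

*(Direct sum)* The polyhedron of a direct sum is the product of the two polyhedra.

*(2-sum)* By Lemma 3.1, it suffices to show that $(x^1,x^2)\in X_k(M)$ if and only if, for some integer $t$, we have $(x^1,t)\in X_k(M_1)$ and $(x^2,k-t)\in X_k(M_2)$. Sufficiency follows from the description of the cocircuits of $M$.

Conversely, let $(x^1,x^2)\in X_k(M)$. Let $\mu_i$ be the minimum of $x^i(D-p)$ over the cocircuits $D$ of $M_i$ containing $p$. Then $\mu_1+\mu_2\ge k$, and $t=\min\{k,\mu_2\}$ satisfies $0\le t\le k$, $\mu_1+t\ge k$ and $\mu_2+k-t\ge k$, as required. □

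## 4 An integer box-TDI system

In this section, $a\ge b\ge1$ are arbitrary integers, $k=a+b$, and $R(M)$ stands for $R_{a,b}(M)$. We prove that System (2) is box-TDI for 2-level matroids. We first treat sums, then study tight multicuts, and finally deal with uniform matroids.

For a 2-sum, we choose an integer cost for the common element and pair up the members of two certificates. The pairing is the one behind Cook's result [9] that Fourier–Motzkin elimination of a variable with $0,\pm1$ coefficients preserves TDIness.

**Lemma 4.1** *If System (2) is box-TDI for $M_1$ and $M_2$, then it is box-TDI for their direct sum and for their 2-sum. The corresponding polyhedra are $R(M_1)\times R(M_2)$ and $R(M_1)*_kR(M_2)$.*

**Proof** For a direct sum, $\rho$ is additive. The system then consists of the two given systems, on disjoint sets of variables, and of inequalities that they imply.

Let $M$ be the 2-sum and let $Q=R(M_1)*_kR(M_2)$. For $A_i\subseteq E_i-p$, with the notation of (1), we claim that

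$$
f(A_1\cup A_2)\ge f_1(A_1+p)+f_2(A_2+p)-k,\quad\text{with equality if }\varepsilon_1=\varepsilon_2=1. \tag{3}
$$

Let $s_i=\rho_i(A_i+p)$. By (1), $\rho(A_1\cup A_2)\ge s_1+s_2-1$, with equality if $\varepsilon_1=\varepsilon_2=1$. If $s_1,s_2\ge1$, the right-hand side of (3) equals $a(s_1+s_2-1)+b$. Otherwise it is at most $a(s_1+s_2-1)$. This proves (3).

If $\varepsilon_1\varepsilon_2=0$, then (1) gives $f(A_1\cup A_2)\le f_1(A_1)+f_2(A_2)$. Together with the equality case of (3), this shows that $Q\subseteq R(M)$. Since $p$ is not a coloop, (1) also gives $f(A_i)=f_i(A_i)$.

Let $c=(c^1,c^2)$ be a nonnegative integer vector. For $t\ge0$, define

$$
\psi_i(t)=\min\{(c^i)^\top x:(x,t)\in R(M_i)\}.
$$

This function is finite because $p$ is not a coloop. It is convex and nonincreasing. Since $R(M_i)$ is box-integer, $\psi_i$ is integer at integers and affine between consecutive integers. Therefore $\omega=\min\{c^\top x:x\in Q\}$ equals $\psi_1(t_1)+\psi_2(t_2)$ for some nonnegative integers $t_1,t_2$ with $t_1+t_2=k$. Let

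$$
\lambda=\max_{i=1,2}\big(\psi_i(t_i)-\psi_i(t_i+1)\big)\in\mathbb Z_+.
$$

If $t_i\ge1$, then $\psi_i(t_i-1)-\psi_i(t_i)\ge\lambda$, by the convexity of $\psi_i$ and the optimality of $(t_1,t_2)$. Hence $t_i$ minimizes $\psi_i(t)+\lambda t$ over $t\ge0$. It follows that the minima of the costs $(c^1,\lambda)$ over $R(M_1)$ and $(c^2,\lambda)$ over $R(M_2)$ add up to $\omega+\lambda k$.

Take a certificate for each of these two costs. In each, exactly $\lambda$ members contain $p$. Match these members, and replace each matched pair $A_1+p$, $A_2+p$ by $A_1\cup A_2$. Together with the other members, this gives a family $\mathcal A$ whose incidence vectors add up to $c$. By weak duality, (3), and $Q\subseteq R(M)$,

$$
\min_{x\in R(M)}c^\top x\ \ge\ \sum_{A\in\mathcal A}f(A)\ \ge\ \omega\ \ge\ \min_{x\in R(M)}c^\top x.
$$

Thus System (2) is TDI for $M$. Moreover, $Q$ and $R(M)$ both have the nonnegative orthant as recession cone, and they have the same minimum for every nonnegative integer cost. Hence $Q=R(M)$. Lemma 3.1 and Theorem 2.3 finish the proof. □

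A multicut $A$ is *tight* for $x$ if $x(A)=f(A)$. The next lemma replaces tight multicuts by their closures in $M^*$. It is also the main tool of Sect. 6.

**Lemma 4.2** *Let $x\in R(M)$, let $L=\{e\in E:x_e\le a\}$, and let $\mathcal F_x$ consist of the sets $\operatorname{cl}^*(A)$, where $A$ is a multicut tight for $x$. The affine hull of the smallest face containing $x$ is defined by equations with integer right-hand sides such that:*

(i) *each row is $\chi^e$ with $e\in L$, or $\chi^{F\cap L}$ with $F\in\mathcal F_x$, or $\chi^{F\cap L}+\chi^e$ with $F\in\mathcal F_x$ and $e\in F\setminus L$;*

(ii) *each element of $E\setminus L$ appears in at most one row.*

*In particular, if the incidence matrix of $\mathcal F_x$ is totally unimodular, then $x$ is a TU point.*

**Proof** The affine hull is defined by the equations $z_e=0$ for $x_e=0$, and $z(A)=f(A)$ for the tight multicuts $A$. Let $A$ be a tight multicut and $F=\operatorname{cl}^*(A)$.

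**Case 1** $A\subseteq L$. For $e\in F\setminus A$ we have $f(A+e)=f(A)+a$, so $x_e\ge a$. If moreover $e\in L$, then $A+e$ is tight, and $z_e=a$ holds on the face. After adding these equations, we may replace the row $\chi^A$ by $\chi^{F\cap L}$.

**Case 2** $A$ contains an element $e\notin L$. Then $\rho(A-e)=\rho(A)-1$ and $x(A-e)<a\rho(A-e)+b$, which forces $\rho(A-e)=0$. Hence $A$ is a cocircuit and $x(A-e)<b$. In particular, $A-e\subseteq L$.

For $g\in F\setminus A$, the set $A-e+g$ contains a cocircuit, because $\operatorname{cl}^*(A-e)=F$. Thus $x_g\ge k-x(A-e)=x_e>a$. It follows that $\chi^A=\chi^{F\cap L}+\chi^e$.

Suppose that another tight multicut $A'$ contains $e$. It is also a cocircuit with $x(A'-e)<b$. By cocircuit elimination, $(A\cup A')-e$ contains a cocircuit. Its weight is less than $2b\le k$, a contradiction. This proves (ii). □

**Corollary 4.3** *If $M$ has no coloop and the incidence matrix of the connected flats of $M^*$ is totally unimodular, then $R(M)$ is integer and box-TDI.*

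**Proof** A multicut $A$ that is disconnected in $M^*$ splits into two multicuts over which $\rho$ is additive. Then $x(A)\ge f(A)+b$ on $R(M)$, so $A$ is never tight. Since $M^*$ is loopless, the closure of a connected set is connected. Hence $\mathcal F_x$ consists of connected flats for every $x$, and Lemma 4.2 applies. □

**Theorem 4.4** *For a 2-level matroid and integers $a\ge b\ge1$, System (2) is box-TDI.*

**Proof** The statement is clear for matroids with one element. By Lemma 4.1, we may therefore assume that $M=U_{r,n}$ with $0<r<n$. Every multicut spans $M^*$, so $R(M)$ is box-TDI by Lemma 4.2. By Theorem 2.3, it remains to prove TDIness.

Let $c$ be integer with $0\le c_1\le\dots\le c_n$. Put $B=\{1,\dots,r\}$, $\sigma=c(B)$ and $m=\min\{\sigma,c_{r+1}\}$. By Observation 2.5, the points $k\chi^B$ and $a\chi^B+b\chi^{r+1}$ belong to $R(M)$. The cheaper one has cost $a\sigma+bm$.

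We have $c_i\le m\le\sigma$ for all $i\in B$. Hence there are $m$ nonempty subsets $B_1,\dots,B_m$ of $B$ that cover each $i\in B$ exactly $c_i$ times: list each $i$ consecutively $c_i$ times, and deal the list cyclically. The sets $A_j=B_j\cup(E\setminus B)$ satisfy $\rho(A_j)=|B_j|$, so

$$
\sum_j f(A_j)=a\sigma+bm\qquad\text{and}\qquad\sum_j\chi^{A_j}\le c.
$$

Adding singletons gives a certificate for $c$. □

## 5 Box-TDIness of $P_k(M)$ for $k\ge3$

We begin with the obstructions. The first lemma uses the matrix found in [1, Lemma 3.1] for graphs and even $k$. Reading its rows as fundamental cocircuits makes the argument work for both parities and for $\mathcal W^3$.

**Lemma 5.1** *Let $a\ge b\ge1$ and $k=a+b$. If $M$ has an $M(K_4)$- or $\mathcal W^3$-minor, then neither $P_k(M)$ nor $R_{a,b}(M)$ is box-TDI.*

**Proof** Write the minor as $M/C\setminus D$, with $C$ independent and $D$ coindependent. Let $B'$ be the set of corners of a triangle of lines in this minor, and let $B''$ be the set of its three other points. Then $B=B'\cup C$ is a basis of $M$.

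For $g\in B$, let $D_g$ be the fundamental cocircuit of $g$. The inequalities $x(D_g)\ge k$ are linearly independent and valid for both polyhedra. For $e\notin B$, we have $e\in D_g$ if and only if $g\in C_e$. Hence these inequalities are tight at the $|E|-|B|+1$ points of Observation 2.5, which are affinely independent and lie in both polyhedra. Their matrix is therefore face-defining.

The columns indexed by $B$ have determinant $\pm1$. The submatrix with rows $B'$ and columns $B''$ is the incidence matrix of a cycle of length three, so the columns indexed by $C\cup B''$ have determinant $\pm2$. Thus the matrix is not equimodular, and Theorem 2.2 applies. □

**Lemma 5.2** *We have $U_{2,4}\notin\mathcal B_k$ for $k=3$ and $k\ge5$, and $U_{2,5}\notin\mathcal B_4$.*

**Proof** The cocircuits of $U_{2,n}$ are the sets of size $n-1$. In each case we give a face-defining matrix that is not equimodular.

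**Case 1** $U_{2,4}$ and $k=2h+1\ge3$. Add $x_4\ge0$ to the three cocircuit inequalities containing $x_4$, divide by two and round up. We obtain the valid inequality

$$
x_1+x_2+x_3+2x_4\ge3h+2.
$$

It is tight at $(h,h,h,1)$, and at the three points obtained from $(h+1,h+1,h,0)$ by permuting the first three coordinates. These are affinely independent points of $X_k(U_{2,4})$. Hence the row $(1,1,1,2)$ is face-defining.

**Case 2** $U_{2,4}$ and $k=2h\ge6$. Since $3(h-1)\ge2h$, both $(h,h,h,0)$ and $(h-1,h-1,h-1,2)$ belong to $X_k(U_{2,4})$. The three cocircuit inequalities containing $x_4$ are tight at both. Hence

$$
\begin{bmatrix}1&1&0&1\\1&0&1&1\\0&1&1&1\end{bmatrix}
$$

is face-defining. It has maximal minors of absolute values $1$ and $2$.

**Case 3** $U_{2,5}$ and $k=4$. Add $2x_5\ge0$ to the four cocircuit inequalities containing $x_5$, divide by three and round up. We obtain

$$
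x_1+x_2+x_3+x_4+2x_5\ge6.
$$

It is tight at $(1,1,1,1,1)$, and at the four points obtained from $(2,2,2,0,0)$ by permuting the first four coordinates. These are affinely independent points of $X_4(U_{2,5})$. Hence the row $(1,1,1,1,2)$ is face-defining. □

The next lemma explains the exceptional values of $k$. Indeed, $\lceil k/3\rceil=\lceil k/2\rceil$ holds exactly for $k\in\{1,2,4\}$, and $\lceil k/4\rceil=\lceil k/2\rceil$ exactly for $k\in\{1,2\}$.

**Lemma 5.3** *Let $k\ge2$. Let $M$ be built by direct sums and 2-sums from uniform matroids $U_{r,n}$, each of which satisfies*

$$
r\le1\qquad\text{or}\qquad\Big\lceil\frac{k}{n-r+1}\Big\rceil\ge\Big\lceil\frac k2\Big\rceil. \tag{4}
$$

*Then $P_k(M)=R_k(M)$ and $M\in\mathcal B_k$. In particular, $\mathcal B_2$ contains all 2-level matroids.*

**Proof** By Theorems 3.2 and 4.4 and Lemma 4.1, it suffices to prove the equality for $M=U_{r,n}$. By Theorem 4.4, $R_k(M)$ is integer, so $R_k(M)\subseteq P_k(M)$.

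Conversely, let $x\in X_k(M)$ and let $A$ be a multicut. The $n-r+1$ elements of $A$ of smallest weight form a cocircuit, and so have total weight at least $k$. Each of the other $\rho(A)-1$ elements thus has weight at least $\lceil k/(n-r+1)\rceil$. There are no such elements if $r\le1$. By (4), we get $x(A)\ge k+\lceil k/2\rceil(\rho(A)-1)=f(A)$. □

**Theorem 5.4** *Let $M$ be a matroid.*

(i) *For $k=3$ and for $k\ge5$, $P_k(M)$ is box-TDI if and only if $M$ has no $U_{2,4}$- or $M(K_4)$-minor.*

(ii) *$P_4(M)$ is box-TDI if and only if $M$ has no $U_{2,5}$-, $M(K_4)$- or $\mathcal W^3$-minor.*

*When these conditions hold, System (2) with $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$ is box-TDI and describes $P_k(M)$.*

**Proof** Theorem 3.2 and Lemmas 5.1 and 5.2 show that the conditions are necessary.

Under either condition, $M$ has no $M(K_4)$-, $\mathcal W^3$- or $U_{2,5}$-minor, and hence no $\mathcal Q_6$- or $\mathcal P_6$-minor. By Theorem 2.1, $M$ is built from uniform matroids $U_{r,n}$, and these are isomorphic to minors of $M$. Those with $r\ge2$ satisfy $n-r\le1$ in case (i), and $n-r\le2$ in case (ii). In both cases (4) holds. Lemma 5.3 and Theorem 4.4 finish the proof. □

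**Corollary 5.5** *For every matroid $M$, the set of $k\ge1$ such that $P_k(M)$ is box-TDI is $\{1\}$, $\{1,2\}$, $\{1,2,4\}$ or $\mathbb Z_{>0}$. These sets are attained by $M(K_4)$, $U_{2,5}$, $U_{2,4}$ and $U_{2,3}$, respectively.*

**Proof** The class $\mathcal B_1$ contains all matroids. By Theorem 5.4, $\mathcal B_k=\mathcal B_3\subseteq\mathcal B_4$ for $k\ge5$. The members of $\mathcal B_4$ are 2-level, so $\mathcal B_4\subseteq\mathcal B_2$ by Lemma 5.3. The examples follow from these results and Lemma 5.1. □

Theorem 4.4 and Lemma 5.1 also give the following statement on graphs. The cases $a-b\in\{0,1\}$ are due to Barbato et al. [1].

**Corollary 5.6** *Let $G$ be a connected graph and let $a\ge b\ge1$ be integers. System (2) for $M(G)$ is box-TDI if and only if $G$ is series–parallel.*

By a theorem of Frank [13], the integer solutions of this system are the families of edges that can be oriented with $a$ arc-disjoint paths from a fixed root to each vertex, and $b$ arc-disjoint paths back.

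## 6 Box-TDIness of $P_2(M)$

In this section $a=b=1$. We show that $\mathcal B_2$ has infinitely many excluded minors, and then determine its sparse paving members.

For every matroid, the inequalities $x(A)\ge\rho(A)+1$ with $\rho(A)\ge1$ are valid for $P_2(M)$. For linear codes, this is the Singleton bound. In general, it is clear when $\rho(A)=1$. Otherwise, for $x\in X_2(M)$, remove from $A$ an element of positive weight that lies in a cocircuit contained in $A$, and apply induction. Consequently,

$$
P_2(M)=R_2(M)\quad\text{whenever } R_2(M)\text{ is integer.} \tag{5}
$$

Thus the matroids of Corollary 4.3 belong to $\mathcal B_2$. For instance, lattice path matroids are closed under duality and their connected flats are intervals [3]. After splitting off coloops, we see that they all belong to $\mathcal B_2$.

For an independent set $I$ of $M^*$, let $x^I$ be the vector equal to $0$ on $I$, to $2$ on $\operatorname{cl}^*(I)\setminus I$, and to $1$ elsewhere. Then $x^I\in X_2(M)$. Indeed, a circuit of $M^*$ contained in $\operatorname{cl}^*(I)$ has an element outside $I$, and any other circuit of $M^*$ has at least two elements outside the flat $\operatorname{cl}^*(I)$.

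Our obstructions come from odd wheels. We truncate them just enough to destroy all small obstructions, while keeping one nonequimodular face.

**Theorem 6.1** *The class $\mathcal B_2$ has infinitely many excluded minors that are representable over $\mathbb Q$.*

**Proof** Let $m\ge2$ and $n=2m+1$. Consider the wheel with spokes $e_1,\dots,e_n$ and rim edges $p_1,\dots,p_n$, whose triangles are $T_i=\{e_i,p_i,e_{i+1}\}$, with indices modulo $n$. Let $N_m$ be the truncation of its cycle matroid to rank $m+2$. The independent sets of $N_m$ are the forests with at most $m+2$ edges. Let $M_m=N_m^*$. Truncation, duality and minors preserve representability over $\mathbb Q$.

**Claim 6.1** $M_m\notin\mathcal B_2$.

**Proof** The sets $T_i$ are cocircuits of $M_m$. For $i=1,\dots,n$, let

$$
I_i=\{p_i,e_{i+2},e_{i+4},\dots,e_{i+2m}\},\qquad\text{and let}\qquad J=\{e_1,e_3,\dots,e_{n}\}.
$$

These are forests with $m+1$ edges, so their closures in $N_m$ are the same as in the wheel. Each $I_i$ is closed and meets every triangle exactly once. The closure of $J$ is $J+p_n$. The set $J$ contains both spokes of $T_n$ and exactly one spoke of every other triangle.

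Hence the $n$ inequalities $x(T_j)\ge2$ are tight at $x^{I_1},\dots,x^{I_n}$ and $x^J$. On the rim, these points equal $\mathbf 1-\chi^{p_1},\dots,\mathbf 1-\chi^{p_n}$ and $\mathbf 1+\chi^{p_n}$, so they are affinely independent. Thus the $n\times2n$ incidence matrix of the triangles is face-defining. Its rim columns form an identity matrix. Its spoke columns form the incidence matrix of an odd cycle, of determinant $\pm2$. So the matrix is not equimodular. □

**Claim 6.2** *Every minor of $M_m$ with at most $m-2$ elements belongs to $\mathcal B_2$.*

**Proof** Write the dual of such a minor as $N_m/C\setminus D$ with $C$ independent. Then $|C|\le m+2$, so at most $2m$ elements lie outside $D$. Hence $D$ contains a rim edge, say $p_n$. By Theorem 3.2, it suffices to show that the dual of $N_m\setminus p_n$ belongs to $\mathcal B_2$.

The matroid $N_m\setminus p_n$ is loopless, and is a truncation of the cycle matroid of a fan. Each of its proper connected flats with at least two elements is the edge set of a 2-connected induced subgraph of this fan. Such a subgraph is induced by the hub and a subpath of the rim. Hence all the connected flats are intervals of the order $e_1,p_1,e_2,\dots,p_{n-1},e_n$. Corollary 4.3 and (5) give the claim. □

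By the two claims, $M_m$ contains an excluded minor for $\mathcal B_2$ with at least $m-1$ elements. Since $m$ is arbitrary, the theorem follows. □

In a sparse paving matroid, long odd cycles of cocircuits cannot be tight simultaneously, and a finite list suffices.

**Theorem 6.2** *For a sparse paving matroid $M$, the polyhedron $P_2(M)$ is box-TDI if and only if $M$ has no $M(K_4)$-, $\mathcal W^3$- or $Y^*$-minor. In this case, $P_2(M)=R_2(M)$.*

**Proof** *(Necessity)* By Theorem 3.2 and Lemma 5.1, it suffices to show that $Y^*\notin\mathcal B_2$. Let $q$ be the common point of the three 3-point lines of $Y$, and let $U$ be the set of the six other points. Adding the inequalities of the three lines to the valid inequality $x(U)+x_q\ge5$ gives $2x(U)+4x_q\ge11$. Hence

$$
x(U)+2x_q\ge6
$$

is valid for $P_2(Y^*)$. It is tight at $x^{\{q\}}$, and at $x^{\{u,v\}}$ whenever $u,v\in U$ lie on different lines through $q$. These pairs are the edges of a connected nonbipartite graph on $U$, so they give six affinely independent points with $x_q=1$. The point $x^{\{q\}}$ has $x_q=0$. Thus the inequality defines a facet, and its row is not equimodular.

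*(Sufficiency)* We prove by induction on $|E|$ that every $x\in R_2(M)$ is a TU point. The theorem then follows from (5).

Suppose that $x_e=0$ for some $e$. Then $e$ is not a coloop, and $\rho_{M\setminus e}(A)=\rho(A+e)\ge\rho(A)$ for all $A\subseteq E-e$. Hence the face $z_e=0$ of $R_2(M)$ is a copy of $R_2(M\setminus e)$, and the induction hypothesis applies. We may therefore assume that $x>0$.

The matroid $N=M^*$ is sparse paving and has no $M(K_4)$-, $\mathcal W^3$- or $Y$-minor. Let $s$ be its rank, and let $\mathcal H$ be the set of its circuit-hyperplanes $H$ with $x(H)=2$. Every multicut of $M$ either spans $N$ or is a circuit-hyperplane of $N$. Hence $\mathcal F_x\subseteq\mathcal H\cup\{E\}$.

If $\mathcal H$ is a union of two families of pairwise disjoint sets, then $\mathcal F_x$ is a union of two laminar families, and we are done by Lemma 4.2. In particular, we may assume that $s\ge3$ and $|\mathcal H|\ge3$.

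A union $U$ of at least two members of $\mathcal H$ is dependent and spanning in $N$, so

$$
x(U)\ge|U|-s+1. \tag{6}
$$

For two members, this reads $|H\cap H'|\ge s-3+x(H\cap H')$. Since $x>0$, either $|H\cap H'|=s-2$, or $s=3$ and $H\cap H'=\emptyset$.

**Claim 6.3** *If three members of $\mathcal H$ pairwise share $s-2$ elements, then they have fewer than $s-3$ elements in common.*

**Proof** Otherwise, contract $s-3$ common elements. This gives a sparse paving matroid of rank three with three pairwise intersecting 3-point lines. If they form a triangle, then the restriction to their six points is $\mathcal W^3$ or $M(K_4)$. If they are concurrent, then the restriction to their seven points is $Y$, unless it has a fourth 3-point line. Such a line forms a triangle with two of the first three. Each case contradicts the assumption on $N$. □

**Case 1** $s=3$. By Claim 6.3, no three members of $\mathcal H$ pairwise intersect. We may assume that two members $H$ and $H'$ intersect. If a member $H''$ were disjoint from both, then $H\cup H'\cup H''$ would have eight elements and weight less than $6$, contradicting (6). So $\mathcal H$ is the union of two families: the members other than $H$ that meet $H$, and the members other than $H'$ that meet $H'$. Each consists of pairwise disjoint sets, and we are done.

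**Case 2** $s\ge4$. Let $H_1,H_2,H_3$ be any three members of $\mathcal H$, with intersection $Z$ and union $U$. The sets $H_1\cap H_2$ and $H_1\cap H_3$ are subsets of $H_1$ of size $s-2$. By Claim 6.3, they cover $H_1$ and $|Z|=s-4$. By symmetry, $U\setminus Z$ splits into three pairs $K_1,K_2,K_3$ with $H_i=U\setminus K_i$. By (6),

$$
6=\sum_{i=1}^3x(H_i)=2x(U)+x(Z)\ge6+x(Z).
$$

Hence $Z=\emptyset$, $s=4$, $x(U)=3$, and $x(K_i)=1$ for each $i$.

In particular, any three members of $\mathcal H$ have empty intersection. A fourth member would meet $H_1$ in a pair disjoint from $H_2\cup H_3$, which is impossible. Thus $\mathcal H=\{H_1,H_2,H_3\}$.

In the system of Lemma 4.2 we have $U\subseteq L$, and the three equations $z(H_i)=2$ are equivalent to the three equations $z(K_i)=1$. After this replacement, the rows restricted to $L$ are the incidence vectors of a laminar family. The other columns are zero or unit vectors. So $x$ is a TU point. □

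Although the list in Theorem 6.2 is short, the class it defines is large and hard to recognize. The second statement below uses the adversary argument of Jensen and Korte [15].

**Corollary 6.3** *Let $m\ge3$ and $|E|=2m$.*

(i) *At least $2^{\binom{2m}{m}/m^4}$ matroids on $E$ belong to $\mathcal B_2$.*

(ii) *A deterministic algorithm that decides membership in $\mathcal B_2$ for the matroids on $E$ makes at least $\frac13\binom{2m}{m}$ independence oracle queries in the worst case.*

**Proof** (i) Each $m$-subset of $E$ shares at least $m-2$ elements with at most $1+m^2+\binom m2^2\le m^4$ subsets of size $m$. A greedy choice thus gives at least $\binom{2m}m/m^4$ such subsets that pairwise share at most $m-3$ elements. Each subfamily is the set of circuit-hyperplanes of a sparse paving matroid $N$.

In a rank-three minor of $N$, two intersecting 3-point lines would lift to two circuit-hyperplanes sharing $m-2$ elements. Hence $N$ has no $M(K_4)$-, $\mathcal W^3$- or $Y$-minor, and $N^*\in\mathcal B_2$ by Theorem 6.2.

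(ii) Add $m-3$ common new elements to the three 3-point lines of $\mathcal W^3$. The resulting sets define a sparse paving matroid on $E$ with a $\mathcal W^3$-minor. Its independence oracle differs from that of $U_{m,2m}\in\mathcal B_2$ on only three sets. Under a uniformly random relabelling of $E$, a given query is one of these sets with probability at most $3/\binom{2m}m$. If the algorithm makes fewer than $\frac13\binom{2m}m$ queries on $U_{m,2m}$, then some relabelling avoids them all and is wrongly accepted. □

For $k\ge3$, Theorem 5.4 shows that the partition system is a box-TDI description of $P_k(M)$ whenever this polyhedron has one. For $k=2$, we have proved the box-TDIness of the system only for 2-level matroids.

**Open Problem 6.4** Is System (2) with $a=b=1$ box-TDI for every matroid in $\mathcal B_2$?
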